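\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ig}{\mathcal{I}_{\mathrm{grad}}}

\title{The Existence of Rational Sum of Squares Decompositions\\ over Radical Gradient Ideals Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
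A non-negative polynomial with radical gradient ideal is a sum of squares modulo that ideal, by a theorem of Nie, Demmel and Sturmfels. Magron, Safey El Din and Vu showed that a rational polynomial has such a certificate with rational coefficients when the ideal is also zero-dimensional.

We prove that, in positive dimension, no algorithm decides whether a rational certificate exists. This holds for strictly positive polynomials of bounded degree, in a fixed number of variables, which attain their minimum and have a radical gradient ideal with smooth zero set. These polynomials all have real certificates of bounded degree. The degree needed for a rational certificate has no computable bound in terms of the bitsize.

The proof lifts the polynomial solutions of a linear partial differential equation to regular functions on a smooth variety. It also shows that separating invariants cannot be computed for a two-dimensional solvable group acting on smooth affine varieties.
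\end{abstract}

\section{Introduction}

Let $\x=(x_1,\dots,x_n)$ and $f\in\Q[\x]$. The partial derivatives of $f$ generate its gradient ideal $\Ig(f)$. A \emph{gradient certificate} for $f$ is an identity
\begin{equation}\label{eq:cert}
f=\sum_j p_j^2+\sum_{i=1}^n\phi_i\frac{\partial f}{\partial x_i}.
\end{equation}
We call it real or rational according to whether the $p_j$ and $\phi_i$ are taken in $\R[\x]$ or in $\Q[\x]$. Allowing positive rational weights changes nothing, since they are sums of rational squares. If $f$ attains its infimum, \eqref{eq:cert} proves that $f\ge0$ on $\R^n$, and a rational certificate can be verified in exact arithmetic. We ask when a real certificate can be replaced by a rational one.

\paragraph*{Prior works}
Parrilo \cite{parrilo} obtained real certificates for non-negative $f$ when $\Ig(f)$ is radical and zero-dimensional. Nie, Demmel and Sturmfels \cite{nds} showed that radicality alone suffices. Magron, Safey El Din and Vu \cite{msv} raised the question of rationality. They settled it for radical zero-dimensional gradient ideals, with algorithms of singly exponential bit complexity. Related results hold for non-radical zero-dimensional ideals, in one variable \cite{kms} and in several \cite{bkm}. Bender, Kozhasov, Tsigaridas and Zhu \cite{bktz} avoid the hypotheses of \cite{msv} by transforming and perturbing the input. In positive dimension, Powers \cite{powers} gives rational certificates for strictly positive polynomials on compact sets. These results do not give a rational version of the theorem of \cite{nds}.

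Without an ideal, the corresponding question is due to Sturmfels. Scheiderer \cite{scheiderer} found rational polynomials which are sums of squares (SOS) over $\R$ but not over $\Q$. That failure can be detected by an algorithm \cite{sz}, because the degrees of the squares are known in advance. Modulo an ideal they are not. For the related question of finite convergence of Lasserre's hierarchy, Vargas \cite{vargas} proved NP-hardness. That question concerns real certificates, whose existence is guaranteed in our setting.

\paragraph*{Contributions}
We keep every hypothesis of \cite{msv} except zero-dimensionality.
\begin{itemize}
\item From a Diophantine equation we compute a polynomial $f\in\Q[\x]$ of degree at most $74$, with minimum $\sqrt2$ and radical gradient ideal (Theorem~\ref{thm:main}). The supremum of the lower bounds on $f$ that have rational gradient certificates is $\sqrt2$ if the equation is solvable, and $-\sqrt2$ otherwise.
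\item Hence the existence of a rational certificate is undecidable, already for a fixed number of variables (Corollary~\ref{cor:undec}). Rational certificates admit no computable degree bound, while real ones have bounded degree (Corollary~\ref{cor:degree}).
\item It is undecidable whether the regular functions on a smooth irreducible variety separate two given points. The same holds for the invariants of a two-dimensional solvable group acting on a smooth affine variety (Corollary~\ref{cor:sep}).
\end{itemize}

The obstruction we use is arithmetic. On one component of its critical locus, $f$ equals a constant $t$ with $t^2=2$. The terms of an SOS decomposition of $t$ are bounded, so they extend to a partial compactification. A decomposition over $\Q$ is then impossible if the ring of regular functions on this compactification has a homomorphism to $\R$ sending $t$ to $-\sqrt2$. We make the existence of this homomorphism depend on the Diophantine equation.

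Several ingredients are classical. Encoding Diophantine equations by the operators $u_i\partial/\partial u_i$ goes back to Adler \cite{adler} and Denef--Lipshitz \cite{dl}. The link between bounded polynomials and regular functions on partial compactifications is developed by Plaumann and Scheiderer \cite{ps}. Our gluing uses the cocycle of Atiyah's bundle on an elliptic curve \cite{atiyah}, and elliptic curves have been a source of pathological function rings since Rees \cite{rees}. The main new step is Proposition~\ref{prop:lift}. The natural encoding lives in a ring with nilpotent elements, which radicality forbids. That proposition lifts it to a smooth variety without any knowledge of the solutions.

\paragraph*{Structure of the paper}
Section~\ref{sec:pre} states the results that we quote and fixes an elliptic curve. Section~\ref{sec:fun} constructs the smooth variety. Section~\ref{sec:sos} turns it into a critical locus, describes the reduction and studies the degrees of certificates.

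\section{Preliminaries}\label{sec:pre}

We write $\N=\{0,1,\dots\}$. All rings are commutative $\Q$-algebras. A \emph{real point} of a ring is a homomorphism from it to $\R$. For a finitely generated ring, the real points form a real algebraic set. We use without comment that the first-order theories of $\R$ and $\C$ are decidable.

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich \cite{mat}]\label{thm:mrdp}
There is a polynomial $P_0\in\Z[b,a_1,\dots,a_k]$ such that no algorithm decides, given $b\in\N$, whether $P_0(b,\cdot)$ has a zero in $\N^k$.
\end{theorem}

The next statement is Schm\"udgen's theorem over $\Q$, applied to equality constraints.

\begin{theorem}[\cite{schm,powers}]\label{thm:schm}
Let $B$ be a finitely generated $\Q$-algebra whose set of real points is compact. Every element of $B$ which is strictly positive at all real points is SOS in $B$.
\end{theorem}

We also use that an element of a number field is SOS if it is non-negative under every real embedding.

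Consider the elliptic curve $\zeta^2=\xi^3-1$. Two affine charts and their intersection have the coordinate rings
\[
O_0=\Q[\xi,\zeta]/\langle\zeta^2-\xi^3+1\rangle,\qquad
O_1=\Q[\xi^{-1},\zeta\xi^{-2}],\qquad O=O_0[\xi^{-1}]=O_1[\xi].
\]
The elements $\xi^i$ and $\xi^i\zeta$, for $i\in\Z$, form a basis of $O$. Their pole orders at the point $\infty$ are $2i$ and $2i+3$. The ring $O_0$ is spanned by those with $i\ge0$. The ring $O_1$ is spanned by the $\xi^i$ with $i\le0$ and the $\xi^i\zeta$ with $i\le-2$, so it consists of the elements of $O$ that are regular at $\infty$. With $\omega=\zeta/\xi$, we obtain
\begin{equation}\label{eq:curve}
O_0\cap O_1=\Q,\qquad O=(O_0+O_1)\oplus\Q\,\omega,\qquad O=O_0+\xi O_1 .
\end{equation}
At real points of $O_0$ we have $\xi\ge1$. Since $(\zeta\xi^{-2})^2=\xi^{-1}-\xi^{-4}$, the real points of $O_1$ form a compact curve on which $0\le\xi^{-1}\le1$.

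\section{Regular functions on smooth varieties}\label{sec:fun}

Throughout this section, $P\in\Z[a_1,\dots,a_k]$ has degree at most $\kappa$, where $\kappa\ge1$.

\subsection{A derivation attached to a Diophantine equation}

\begin{lemma}\label{lm:der}
One can compute a polynomial ring $S=\Q[X]$, a derivation $D$ of $S$, and polynomials $s_1,\dots,s_m\in S$ of degree at most $4$ with the properties below. The number of variables $X$ and the integer $m$ depend only on $k$ and $\kappa$. Put $I=\langle s_1,\dots,s_m\rangle$ and $A=S/I$.
\begin{itemize}
\item[\rm a)] $D$ sends each variable to a variable or to $0$, and $D^2X=0$. Moreover $D(I)\subset I$, and $D^2=0$ on $A$.
\item[\rm b)] $s_1\ge1+\|X\|^2$ at all real points of $S$.
\item[\rm c)] If $P$ has a zero in $\N^k$, then $-1$ is a sum of two squares in $A^D:=\{a\in A:Da=0\}$.
\item[\rm d)] Otherwise, the quotient of $A^D$ by its nilradical is $\Q$.
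\end{itemize}
\end{lemma}

\begin{proof}
Let $C=\Q[z_1,z_2]/\langle1+z_1^2+z_2^2\rangle$, with the derivation $\rho=z_1\partial_{z_2}-z_2\partial_{z_1}$. For $v=z_1+\sqrt{-1}\,z_2$ we have $C\otimes\C=\C[v,v^{-1}]$ and $\rho v=\sqrt{-1}\,v$. Thus $\ker\rho=\Q$.

Write $P=\sum_{|\gamma|\le\kappa}P_\gamma a^\gamma$. Take variables $u_1,\dots,u_k$ and $e_\gamma$ for $|\gamma|\le\kappa$, and set
\[
E=C[u,e]/\langle e_\beta e_\gamma:\ |\beta|,|\gamma|\le\kappa\rangle .
\]
An element of $E$ is uniquely written $g=g_*+\sum_\gamma g_\gamma e_\gamma$ with $g_*,g_\gamma\in C[u]$. Let $\theta_i=u_i\partial_{u_i}$, and let $1_i$ be the $i$-th unit vector. The following maps are derivations from $E$ to quotient rings of $E$:
\begin{align*}
g&\mapsto\theta_ig_*+(\theta_ig_\gamma-g_{\gamma+1_i})e_\gamma
 &&\text{in } E/\langle e_\beta:\beta\ne\gamma\rangle
 \qquad(1\le i\le k,\ |\gamma|<\kappa),\\
g&\mapsto\textstyle\sum_\gamma P_\gamma g_\gamma
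 &&\text{in } E/\langle e\rangle,\\
g&\mapsto\rho g_*-g_0
 &&\text{in } E/\langle e,u_1-1,\dots,u_k-1\rangle .
\end{align*}
Denote them by $\delta_l:E\to E_l$. Their common kernel is given by
\[
g_*\in C,\qquad g_\gamma=\theta^\gamma g_0,\qquad P(\theta)g_0=0,\qquad g_0(1,\dots,1)=\rho g_* .
\]
Note that $P(\theta)u^\alpha=P(\alpha)u^\alpha$. If $P$ has no zero in $\N^k$, these equations force $g_0=0$, and the kernel is $\Q$. If $P(\alpha)=0$ with $\alpha\in\N^k$, then
\begin{equation}\label{eq:iota}
\iota(c)=c+\rho(c)\,u^\alpha\sum_\gamma\alpha^\gamma e_\gamma
\end{equation}
defines a ring homomorphism from $C$ to the kernel.

Let $M=\bigoplus_lE_l$, and let $A=E\oplus M$ be the ring in which $M$ is an ideal of square zero. The map $D(g,\mu)=(0,(\delta_lg)_l)$ is a derivation of $A$ with $D^2=0$. Its kernel is $(\bigcap_l\ker\delta_l)\oplus M$. This proves c) and d).

It remains to present $A$. As generators $X$ we take the variables $z,u,e$, their images under $D$, and the natural generator $\mu_l$ of each summand $E_l$ of $M$. Then $D$ lifts to a derivation of $\Q[X]$ satisfying a). The ideal of relations is generated by the following polynomials of degree at most two:
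\begin{itemize}
\item $1+z_1^2+z_2^2$, the $e_\beta e_\gamma$, and the $\mu_l\mu_{l'}$;
\item the products of $\mu_l$ with the affine equations defining $E_l$;
\item $Dy-\sum_l\delta_l(y)\mu_l$, for each variable $y$ among $z,u,e$.
\end{itemize}
To obtain b), add the redundant generator $s_1=(1+z_1^2+z_2^2)(1+\|X\|^2)$.
\end{proof}

\subsection{Lifting its kernel to a smooth variety}\label{sec:lift}

We now realize $A^D$ as a quotient of the ring of regular functions on a smooth variety. In $O[X]$, make the change of variables $X'=X+\omega DX$. For $p\in S$, Taylor's formula gives the finite expansions
\begin{equation}\label{eq:taylor}
p(X')=\sum_{i\ge0}\frac{\omega^i}{i!}(D^ip)(X),\qquad
p(X)=\sum_{i\ge0}\frac{(-\omega)^i}{i!}(D^ip)(X').
\end{equation}
For $p=s_j$, only the terms with $i\le4$ occur. Define
\[
g_j=\xi^4s_j(X'),\qquad g_{m+j}=s_j(X)\qquad(1\le j\le m).
\]
We have $\xi\omega\in O_0$, $\xi^{-1}\omega\in O_1$ and $D(I)\subset I$. So \eqref{eq:taylor} shows that
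\begin{equation}\label{eq:gens}
\begin{aligned}
\langle g_1,\dots,g_{2m}\rangle&=\langle s_1(X),\dots,s_m(X)\rangle&&\text{in }O_0[X],\\
\langle \xi^{-4}g_1,\dots,\xi^{-4}g_{2m}\rangle&=\langle s_1(X'),\dots,s_m(X')\rangle&&\text{in }O_1[X'].
\end{aligned}
\end{equation}
Take new variables $Y_1,\dots,Y_{2m}$ and put $Y_j'=\xi(g_j-\xi^5Y_j)$. Equivalently,
\begin{equation}\label{eq:key}
\xi^{-4}g_j=\xi Y_j+\xi^{-5}Y_j' .
\end{equation}
Inside the domain $\A=O[X,Y]=O[X',Y']$, consider
\[
\A_0=O_0[X,Y],\qquad \A_1=O_1[X',Y'],\qquad R=\A_0\cap\A_1 .
\]
Then $\A=\A_0[\xi^{-1}]=\A_1[\xi]$. Gluing the spectra of $\A_0$ and $\A_1$ along that of $\A$ gives a smooth irreducible variety $U$, which is a bundle of affine spaces over the elliptic curve. Its ring of regular functions is $R$.

Let $\Y$ be the set of all $Y_j$ and all $\xi^{-1}Y_j'$. By \eqref{eq:gens} and \eqref{eq:key},
\begin{equation}\label{eq:y}
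y\in\A_0\quad\text{and}\quad\xi y\in\A_1\qquad\text{for every }y\in\Y .
\end{equation}
In particular, the finite set $\G=\Y\cup\xi\Y$ lies in $R$. Define the ideals $J_0=\Y\A_0$, $J_1=\xi\Y\A_1$ and $J=\Y\A$. The same two formulas give
\[
J_0=\langle Y,s_1(X),\dots,s_m(X)\rangle,\qquad
J_1=\langle Y',s_1(X'),\dots,s_m(X')\rangle .
\]
Since $O_i\otimes A\to O\otimes A$ is injective, $J\cap\A_i=J_i$ for $i=0,1$. Let
\[
\pi:\A\to\A/J=O\otimes A
\]
be the quotient map, where the identification uses the variables $X$. By \eqref{eq:taylor}, and because $D^2=0$ on $A$,
\begin{equation}\label{eq:images}
\pi(\A_0)=O_0\otimes A,\qquad\pi(\A_1)=(1+\omega D)(O_1\otimes A).
\end{equation}

\begin{lemma}\label{lm:split}
We have $\A=\A_0+\xi\A_1$ and $J=J_0+J_1$. For every $N\in\N$, we have $J^{2N+1}\subset\xi^N\A_0+\xi^{-N}\A_1$.
\end{lemma}

\begin{proof}
The space $\A_0+\xi\A_1$ is a $\Q[Y]$-module, since each $Y_j$ lies in $R$. It suffices to show that it contains $c\,p(X)$ for $c\in O$ and $p\in S$. We use induction on the least $i$ with $D^ip=0$, the case $p=0$ being trivial. By \eqref{eq:curve}, write $c=c_0+\xi c_1$ with $c_0\in O_0$ and $c_1\in O_1$. Then
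\[
c\,p(X)=c_0\,p(X)+\xi c_1\,p(X')-\sum_{i\ge1}\frac{\xi c_1\omega^i}{i!}(D^ip)(X),
\]
and the induction hypothesis applies to each term of the last sum.

For $y\in\Y$ we get $y\A=y\A_0+\xi y\A_1\subset J_0+J_1$, which is the second assertion. Finally, let $\mu$ be a product of $2N+1$ elements of $\Y$. By \eqref{eq:y}, $\mu\in\A_0$ and $\xi^{2N+1}\mu\in\A_1$. Hence
\[
\mu\A=\mu\,\xi^N(\A_0+\xi\A_1)\subset\xi^N\A_0+\xi^{-N}\A_1 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lift}
We have $\pi(R)=A^D$. Every $r\in R$ with $\pi(r)=0$ has a power in the ideal of $R$ generated by $\G$.
\end{proposition}

\begin{proof}
Let $r\in R$. By \eqref{eq:images}, $\pi(r)=v_0=v_1+\omega Dv_1$ with $v_i\in O_i\otimes A$. Applying $D$ gives $Dv_0=Dv_1$, and this element lies in $(O_0\cap O_1)\otimes A=A$. The direct sum in \eqref{eq:curve} now shows that both sides of $v_0-v_1=\omega Dv_1$ vanish. So $v_0=v_1\in A$ and $Dv_0=0$.

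Conversely, let $p\in S$ represent an element of $A^D$. Then $Dp\in I$, so $p(X')-p(X)\in J$ by \eqref{eq:taylor}. Lemma~\ref{lm:split} writes this difference as $j_0+j_1$ with $j_i\in J_i$. The element
\[
p(X)+j_0=p(X')-j_1
\]
belongs to $R$, and $\pi$ maps it to the class of $p$.

Now suppose that $r\in R$ and $\pi(r)=0$. Then $r\in J_0\cap J_1$. Let $\bm g$ be the vector of the elements of $\G$, and write $r=\bm a_0\cdot\bm g=\bm a_1\cdot\bm g$, where $\bm a_i$ has entries in $\A_i$. Put $\bm c=\bm a_0-\bm a_1$, so that $\bm c\cdot\bm g=0$. Choose $N$ such that $\xi^N\bm c$ has entries in $\A_0$ and $\xi^{-N}\bm c$ has entries in $\A_1$. By Lemma~\ref{lm:split}, $r^{2N+1}=\xi^Nb_0+\xi^{-N}b_1$ with $b_i\in\A_i$. The vector
\[
\bm v=r^{2N+1}\bm a_0-b_0\,\xi^N\bm c=r^{2N+1}\bm a_1+b_1\,\xi^{-N}\bm c
\]
has entries in $\A_0\cap\A_1=R$, and $\bm v\cdot\bm g=r^{2N+2}$.
\end{proof}

The Diophantine equation therefore controls the real points of $R$.

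\begin{proposition}\label{prop:points}
The following assertions hold.
\begin{itemize}
\item[\rm a)] If $P$ has no zero in $\N^k$, there is a homomorphism $\chi:R\to\Q$ which vanishes on $\G$.
\item[\rm b)] If $P$ has a zero in $\N^k$, there is a finitely generated subalgebra $R_0\subset R$ containing $\G$, every real point of which extends to a real point of $\A_1$.
\end{itemize}
\end{proposition}

\begin{proof}
For a), compose $\pi:R\to A^D$ with the quotient map of Lemma~\ref{lm:der}\,d).

For b), Lemma~\ref{lm:der}\,c) and Proposition~\ref{prop:lift} give elements $r_1,r_2,c_g$ of $R$ and an integer $N\geq 1$ with
\begin{equation}\label{eq:noreal}
(1+r_1^2+r_2^2)^N=\sum_{g\in\G}c_g\,g .
\end{equation}
Let $y\in\Y$. If $a\in\A_0$, then $ay^L=(a\xi^{-L})(\xi y)^L$ lies in $R$ for large $L$. If $a\in\A_1$, then $a(\xi y)^L=(a\xi^L)y^L$ lies in $R$ for large $L$. Take one such product for each $y\in\Y$ and each $a$ in finite generating sets of $\A_0$ and $\A_1$. Let $R_0$ be generated by these products, by $\G$, and by $r_1,r_2$ and the $c_g$. In the fraction field of $\A$ we then have
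\[
\A_0\subset R_0[1/y],\qquad\A_1\subset R_0[1/(\xi y)]\qquad(y\in\Y).
\]
By \eqref{eq:noreal}, a real point of $R_0$ is non-zero on some element of $\G$. So it extends to $\A_0$ or to $\A_1$. In the first case $\xi\ge1$ at that point, so it extends further to $\A$, which contains $\A_1$.
\end{proof}

We record a consequence which is not needed later. Let $G$ be the group of upper triangular matrices in $\mathrm{SL}_2$.

\begin{corollary}\label{cor:sep}
No algorithm decides whether two given $\Q(\sqrt{-1})$-points of a smooth irreducible $\Q$-variety are separated by a regular function. No algorithm decides whether two such points of a smooth irreducible affine $G$-variety are separated by an invariant regular function.
\end{corollary}

\begin{proof}
Take the two points of $U$ with $(\xi,\zeta)=(1,0)$, $z_1=\pm\sqrt{-1}$, and all other coordinates $X,Y$ equal to zero. The ideal $J$ vanishes at both, so the values of $r\in R$ there are those of $\pi(r)\in A^D$. If $P$ has no zero in $\N^k$, the two values agree by Lemma~\ref{lm:der}\,d). Otherwise a lift of the element $\iota(z_1)$ from \eqref{eq:iota} separates the points. Theorem~\ref{thm:mrdp} gives the first assertion.

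The morphism $\xi:U\to\mathbb P^1=\mathrm{SL}_2/G$ is affine. Hence $W=U\times_{\mathbb P^1}\mathrm{SL}_2$ is affine, and its equations can be computed from the two charts. It is a Zariski locally trivial principal $G$-bundle over $U$. So $W$ is smooth and irreducible, and its ring of invariants is $R$. Lifting the two points to $W$ proves the second assertion.
\end{proof}

Finite separating sets of invariants always exist \cite{dk}. By Corollary~\ref{cor:sep}, no algorithm computes them for this class of actions.

\section{SOS of polynomials modulo radical gradient ideals}\label{sec:sos}

\subsection{Existence and non-existence over the rationals}

\begin{theorem}\label{thm:main}
There is an algorithm which takes $P\in\Z[a_1,\dots,a_k]$ of degree at most $\kappa$ and returns $f\in\Q[x_1,\dots,x_n]$ of degree at most $74$, with $n$ depending only on $k$ and $\kappa$, such that:
\begin{itemize}
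\item[\rm a)] The infimum of $f$ on $\R^n$ equals $\sqrt2$ and is attained.
\item[\rm b)] The ideal $\Ig(f)$ is radical, and its complex zero set is smooth.
\item[\rm c)] If $P$ has a zero in $\N^k$, then for $c\in\Q$, $f-c$ is SOS in $\Q[\x]/\Ig(f)$ exactly when $c<\sqrt2$.
\item[\rm d)] If $P$ has no zero in $\N^k$, then for $c\in\Q$, $f-c$ is SOS in $\Q[\x]/\Ig(f)$ exactly when $c<-\sqrt2$.
\end{itemize}
\end{theorem}

We first build a smooth complete intersection $V$ on which a constant has the behaviour in c) and d). We then make $V$ a component of a critical locus.

Keep the notation of Section~\ref{sec:lift}, and set
\[
h=\sum_{j=1}^{2m}\big((\xi Y_j)^2+(Y_j')^2\big).
\]
This is a sum of squares of elements of $\G$. The formulas for $g_j$ and $Y'_j$ also define $h$ as a polynomial in independent variables $\xi,\zeta,X,Y$. Since $\deg g_j\le8$, its degree is at most $18$. Identity \eqref{eq:key} does not use the equation of the curve. Together with Lemma~\ref{lm:der}\,b) and the Cauchy--Schwarz inequality, it gives
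\begin{equation}\label{eq:hbound}
(1+\|X'\|^2)^2\le s_1(X')^2\le(1+\xi^{-10})\,h .
\end{equation}
This holds for all real values of the variables with $\xi\neq0$, and at all real points of $\A_1$. At the latter we have $0\le\xi^{-1}\le1$ and $\|Y'\|^2\le h$. Therefore:
\begin{equation}\label{eq:proper}
\text{on the real points of $\A_1$, we have $h\ge\tfrac12$, and the sublevel sets of $h$ are compact.}
\end{equation}

Let $h_\infty\in\Q[X',Y']$ be obtained from $h\in O_1[X',Y']$ by evaluating its coefficients at $\infty$. Choose $\eta(t)=\eta_0+\eta_1t\in\Q[t]$ such that
\begin{equation}\label{eq:eta}
\begin{gathered}
0<\eta(-\sqrt2)<\tfrac1{12},\qquad\eta(\sqrt2)>h_\infty(0,0),\\
\eta(\pm\sqrt2)\text{ are not critical values of $h$ on the complex variety of }\A_0 .
\end{gathered}
\end{equation}
This is possible because the pairs $(\eta(-\sqrt2),\eta(\sqrt2))$ are dense in $\R^2$, and $h$ has finitely many critical values. With $\x=(t,\xi,\zeta,w,X,Y)$, define
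\[
q_1=t^2-2,\qquad q_2=\zeta^2-\xi^3+1,\qquad q_3=w^2+h-\eta(t).
\]
Let $B=\Q[\x]/\langle q_1,q_2,q_3\rangle$, and let $V\subset\C^n$ be the zero set of the $q_i$. The ring $B$ is a free $\A_0$-module with basis $1,t,w,tw$.

\begin{lemma}\label{lm:V}
The gradients of $q_1,q_2,q_3$ are independent at every point of $V$. The variety $V$ has a real point. The polynomial $q_1^2+q_2^2+q_3^2$ has a positive lower bound on the real half-space $t\le0$.
\end{lemma}

\begin{proof}
The equations $q_1=q_2=0$ define a smooth complete intersection. On it, $t$ is locally constant and $w^2+h$ has the same critical values as $h$. So \eqref{eq:eta} gives the first assertion.

Take $X'=Y'=0$ and a finite real point of the elliptic curve close to $\infty$. There $h<\eta(\sqrt2)$ by continuity, so we can solve $q_3=0$ with $t=\sqrt2$ and $w\in\R$.

Suppose that all $q_i$ tend to $0$ along a real sequence with $t\le0$. Then $t\to-\sqrt2$, and eventually $\xi^3\ge\frac12$. Hence $\xi^{-10}<11$, and $h>\frac1{12}$ by \eqref{eq:hbound}. This gives $\liminf q_3\ge\frac1{12}-\eta(-\sqrt2)>0$, a contradiction.
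\end{proof}

\begin{proposition}\label{prop:B}
Let $c\in\Q$. If $P$ has a zero in $\N^k$, then $t-c$ is SOS in $B$ exactly when $c<\sqrt2$. Otherwise, $t-c$ is SOS in $B$ exactly when $c<-\sqrt2$.
\end{proposition}

\begin{proof}
If $c<-\sqrt2$, then $t-c$ is totally positive in the subfield $\Q[t]/\langle q_1\rangle$ of $B$, hence SOS. If $c>\sqrt2$, it is negative at a real point of $V$, hence not SOS. Assume from now on that $-\sqrt2<c<\sqrt2$.

\smallskip
\textsc{Case 1.} $P$ has a zero in $\N^k$. Let $R_0$ be as in Proposition~\ref{prop:points}\,b), and let $B_0=R_0[t,w]\subset B$. Note that $h\in R_0$. Consider a real point $\varphi$ of $B_0$. Its restriction to $R_0$ extends to a real point $\psi$ of $\A_1$. By \eqref{eq:proper} and the relation $q_3=0$,
\[
\tfrac12\le\psi(h)=\eta(\varphi(t))-\varphi(w)^2 .
\]
Since $\eta(-\sqrt2)<\frac12$, this forces $\varphi(t)=\sqrt2$. It also bounds $\varphi(w)$, and places $\psi$ in the compact set $\{h\le\eta(\sqrt2)\}$. Thus each of the finitely many generators of $B_0$ is bounded on the real points of $B_0$. These points form a compact set, on which $t-c>0$. By Theorem~\ref{thm:schm}, $t-c$ is SOS in $B_0$, and so in $B$.

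\smallskip
\textsc{Case 2.} $P$ has no zero in $\N^k$. Suppose that $t-c=\sum_i(a_i+b_iw)^2$ in $B$, with $a_i,b_i\in\A_0\oplus\A_0t$. Comparing the parts free of $w$ gives
\begin{equation}\label{eq:ab}
t-c=\sum_ia_i^2+(\eta(t)-h)\sum_ib_i^2\qquad\text{in }\A[t]/\langle t^2-2\rangle .
\end{equation}
Expand the $a_i$ and $b_i$ as polynomials in $X',Y',t$, of degree at most one in $t$, with coefficients in $O$. We claim that none of these coefficients has a pole at $\infty$.

If one does, let $L>0$ be the largest pole order. The function $\nu=\zeta\xi^{-2}$ has a simple zero at $\infty$. Multiply \eqref{eq:ab} by $\nu^{2L}$, evaluate the coefficients at $\infty$, and put $t=\sqrt2$. We obtain
\[
0=\sum_i\bar a_i^2+\big(\eta(\sqrt2)-h_\infty\big)\sum_i\bar b_i^2,
\]
where the polynomials $\bar a_i,\bar b_i\in\Q(\sqrt2)[X',Y']$ are not all zero, because $\sqrt2$ is irrational. By \eqref{eq:eta}, the factor $\eta(\sqrt2)-h_\infty$ is positive near the origin. So all $\bar a_i$ and $\bar b_i$ vanish on a non-empty real open set. This contradiction proves the claim.

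The coefficients therefore lie in $O_1$, and $a_i,b_i\in R\oplus Rt$. Extend the homomorphism $\chi$ of Proposition~\ref{prop:points}\,a) by $\chi(t)=-\sqrt2$. It vanishes on $h$. Applying it to \eqref{eq:ab} yields
\[
-\sqrt2-c=\sum_i\chi(a_i)^2+\eta(-\sqrt2)\sum_i\chi(b_i)^2\ge0,
\]
which contradicts $c>-\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau(t)=(6t-t^3)/4$. Then $\tau\equiv t$ modulo $q_1$, and $\tau'=-\frac34q_1$. By Lemma~\ref{lm:V}, there is an integer $\lambda\ge1$ with
\begin{equation}\label{eq:lambda}
\lambda(q_1^2+q_2^2+q_3^2)\ge3\qquad\text{on the half-space }t\le0 .
\end{equation}
For affine polynomials $\ell_1,\ell_2,\ell_3\in\Q[\x]$ whose coefficient vectors have Euclidean norm at most one, set
\begin{equation}\label{eq:f}
f=\tau(t)+\lambda\sum_{i=1}^3q_i^2+\sum_{i=1}^3q_i^4\,\big(1+\|\x\|^2+\ell_i\big).
\end{equation}
Its degree is at most $4\cdot18+2=74$, and $n$ depends only on $k$ and $\kappa$.

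\smallskip
\emph{The minimum.} The last sum in \eqref{eq:f} is non-negative on $\R^n$. For $t\le0$ we have $\tau\ge-\sqrt2$, so $f\ge3-\sqrt2>\sqrt2$. For $t\ge0$,
\[
f-\sqrt2\ge\tau-\sqrt2+q_1^2=(t-\sqrt2)^2\Big((t+\sqrt2)^2-\frac{t+2\sqrt2}4\Big)\ge0 .
\]
At a real point of $V$ we have $f=t=\sqrt2$. This proves a).

\smallskip
\emph{Critical points on $V$.} Let $\mathfrak q=\langle q_1,q_2,q_3\rangle$. Clearly $\Ig(f)\subset\mathfrak q$. In the local ring at a point of $V$,
\[
\nabla f\equiv\Big(2\lambda-\frac3{8t}\Big)q_1\nabla q_1+2\lambda\,q_2\nabla q_2+2\lambda\,q_3\nabla q_3\pmod{\mathfrak q^2}.
\]
The factor $2\lambda-3/(8t)$ is a unit, and the $\nabla q_i$ are independent at the point. Hence $\mathfrak q=\Ig(f)+\mathfrak q^2$ in this local ring. By Nakayama's lemma, $\mathfrak q=\Ig(f)$ there.

\smallskip
\emph{Critical points off $V$.} Let $\ell=(\ell_1,\ell_2,\ell_3)$ range over $\C^{3(n+1)}$. If $q_i(x)\ne0$, the linear map $\ell_i\mapsto\nabla(q_i^4\ell_i)(x)$ is onto $\C^n$, as one sees by taking $\ell_i$ to vanish at $x$. So the equations $\nabla f=0$ define a smooth subscheme of $(\C^n\setminus V)\times\C^{3(n+1)}$, of dimension $3(n+1)$. By generic smoothness, its fibre over $\ell$ is finite and reduced for all $\ell$ in a dense Zariski open set. We choose $\ell$ in this set, rational and satisfying the norm condition.

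\smallskip
The last two steps show that
\[
\Q[\x]/\Ig(f)\cong B\times B',
\]
where $B$ is smooth and $B'$ is a finite, possibly empty, product of number fields. This proves b). The image of $f$ in $B$ is $t$. Each real point of $B'$ is evaluation at a point of $\R^n$, so by a), $f-c$ is SOS in $B'$ whenever $c<\sqrt2$. Assertions c) and d) now follow from Proposition~\ref{prop:B}. The next subsection shows that all choices can be made effectively.
\end{proof}

\begin{remark}
The real critical locus in such a construction must be unbounded. Indeed, a polynomial has finitely many critical values. So if $\Ig(f)$ is radical, the quotient ring is a product of a ring in which $f=0$ and a ring in which $f$ is a unit. If $f\ge0$ and its real critical locus is bounded, Theorem~\ref{thm:schm} applies to the second factor and gives a rational certificate.
\end{remark}

The arithmetic obstruction can already be seen in a small polynomial.

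\begin{example}\label{ex:small}
Let $q=x^2+1-ty^2$ and
\[
f=\tfrac14(6t-t^3)+(t^2-2)^2+3q^2\in\Q[t,x,y].
\]
Since $q\ge1$ for $t\le0$, the estimates above show that $f$ has minimum $\sqrt2$. With $v=(t^2-2)(4t-\frac34)$, we have $\Ig(f)=\langle qx,\ qty,\ v-6qy^2\rangle$. Near $q=0$, this ideal equals $\langle q,v\rangle$ and defines three disjoint smooth conics. Elsewhere it equals $\langle x,ty,v-6y^2\rangle$ and defines five reduced points. So $\Ig(f)$ is radical of dimension one.

A rational certificate would write $t$ as a sum of squares modulo $\langle t^2-2,q\rangle$. At $t=\sqrt2$, the squared polynomials would be bounded on the real hyperbola $q=0$, hence constant on it. Then $\sqrt2$ would be SOS in $\Q(\sqrt2)$, which is false. Thus $f$ has no rational gradient certificate.
\end{example}

\subsection{Description of the algorithm}

The construction is summarized below.

\medskip
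\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Algorithm 1.} From a Diophantine equation to a polynomial with radical gradient ideal

\smallskip
\textbf{Input:} $P\in\Z[a_1,\dots,a_k]$ and a bound $\kappa\ge1$ on its degree

\textbf{Output:} $f\in\Q[\x]$ satisfying Theorem~\ref{thm:main}
\begin{itemize}
\item[1:] Write down $D$ and $s_1,\dots,s_m$ as in Lemma~\ref{lm:der}, and then the $g_j$, the $Y_j'$ and $h$.
\item[2:] Enumerate $(\eta_0,\eta_1)\in\Q^2$ until \eqref{eq:eta} holds.
\item[3:] Enumerate $\lambda=1,2,\dots$ until \eqref{eq:lambda} holds.
\item[4:] Enumerate rational $\ell_1,\ell_2,\ell_3$ of norm at most one, until the Hessian of \eqref{eq:f} is invertible at every complex critical point outside $V$.
\item[5:] Return the polynomial \eqref{eq:f}.
\end{itemize}
\end{minipage}}
\medskip

Each test in Steps 2--4 is a first-order condition over $\R$ or $\C$, hence decidable. We have shown that each search succeeds. So the algorithm terminates, which completes the proof of Theorem~\ref{thm:main}.

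Let $\mathcal F_n$ be the set of $f\in\Q[x_1,\dots,x_n]$ of degree at most $74$ which satisfy conditions a) and b) of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:undec}
There is an integer $n$ such that no algorithm decides whether a given $f\in\mathcal F_n$ has a rational gradient certificate.
\end{corollary}

\begin{proof}
Apply Algorithm 1 to the polynomials $P_0(b,\cdot)$ of Theorem~\ref{thm:mrdp}, with $\kappa=\deg P_0$. The outputs lie in one set $\mathcal F_n$. By Theorem~\ref{thm:main} with $c=0$, the output has a rational certificate exactly when $P_0(b,\cdot)$ has a zero in $\N^k$.
\end{proof}

\subsection{Degree analysis}

The \emph{degree} of a certificate \eqref{eq:cert} is the largest degree of the $p_j^2$.

\begin{corollary}\label{cor:degree}
Let $n$ be as in Corollary~\ref{cor:undec}.
\begin{itemize}
\item[\rm a)] There is a constant $d_0$ such that every $f\in\mathcal F_n$ has a real gradient certificate of degree at most $d_0$.
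\item[\rm b)] For every computable function $\beta:\N\to\N$, there is an $f\in\mathcal F_n$ which has a rational gradient certificate, but none of degree at most $\beta(s)$, where $s$ is the bitsize of $f$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), we follow the argument of \cite{nds} and keep track of degrees. By B\'ezout's inequality, $f$ has at most $73^n$ complex critical values. Let $c_1,\dots,c_r$ be the negative real ones. Let $L_j\in\R[T]$ be the Lagrange polynomial equal to $1$ at $c_j$ and to $0$ at the other critical values. By interpolation, there is $u\in\R[T]$ of degree less than $73^n$ with $u(c_j)=0$ for all $j$, and $u(c)^2=c$ at every other critical value $c$.

The system $\nabla f=0$, $f=c_j$ has no real solution. By the effective real Nullstellensatz \cite{lpr}, there is a sum of squares $\sigma_j$ which equals $-1$ on its complex solutions, and whose degree is bounded in terms of $n$ and $\deg f$ only. The polynomial
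\[
f-u(f)^2-\sum_j|c_j|\,\sigma_j\,L_j(f)^2
\]
vanishes at all complex critical points. It lies in $\Ig(f)\R[\x]$, since this ideal is radical. This proves a).

For b), fix $f$ and a degree bound. The Gram matrices of the certificates within that bound form a convex semi-algebraic set, which is defined over $\Q$ and can be computed with a Gr\"obner basis of $\Ig(f)$. A rational certificate within the bound exists exactly when this set has a rational point. The existence of a rational point in a convex semi-algebraic set is decidable \cite{sz}. A computable degree bound would therefore contradict Corollary~\ref{cor:undec}.
\end{proof}

\section*{Conclusions and perspectives}

Radicality of the gradient ideal guarantees real certificates in every dimension, and rational ones in dimension zero. Rational certificates can fail to exist in dimension one, and their existence is undecidable in large dimension. So no decidable condition characterizes the polynomials with radical gradient ideal to which the theorem of \cite{msv} extends. This is a statement about certificates of the form \eqref{eq:cert}: non-negativity itself remains decidable, and certificates with denominators or for a perturbed input are not affected.

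We did not optimize the degree $74$ or the number of variables, which is large. We do not know the smallest dimension of the critical locus for which the problem is undecidable.

\begin{thebibliography}{99}
\small
\bibitem{adler} A. Adler, \emph{Some recursively unsolvable problems in analysis}, Proc. Amer. Math. Soc. 22 (1969).
\bibitem{atiyah} M. F. Atiyah, \emph{Vector bundles over an elliptic curve}, Proc. London Math. Soc. 7 (1957).
\bibitem{bkm} L. Baldi, T. Krick and B. Mourrain, \emph{An effective Positivstellensatz over the rational numbers for finite semialgebraic sets}, arXiv:2410.04845.
\bibitem{bktz} M. R. Bender, K. Kozhasov, E. Tsigaridas and C. Zhu, \emph{Certificates for nonnegativity of multivariate integer polynomials under perturbations}, arXiv:2512.09808.
\bibitem{dl} J. Denef and L. Lipshitz, \emph{Power series solutions of algebraic differential equations}, Math. Ann. 267 (1984).
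\bibitem{dk} H. Derksen and G. Kemper, \emph{Computational Invariant Theory}, 2nd ed., Springer, 2015.
\bibitem{kms} T. Krick, B. Mourrain and A. Szanto, \emph{Univariate rational sums of squares}, arXiv:2112.00490.
\bibitem{lpr} H. Lombardi, D. Perrucci and M.-F. Roy, \emph{An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem}, Mem. Amer. Math. Soc. 263 (2020); arXiv:1404.2338.
\bibitem{msv} V. Magron, M. Safey El Din and T.-H. Vu, \emph{Sum of squares decompositions of polynomials over their gradient ideals with rational coefficients}, SIAM J. Optim. 33 (2023); arXiv:2107.11825.
\bibitem{mat} Yu. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{nds} J. Nie, J. Demmel and B. Sturmfels, \emph{Minimizing polynomials via sum of squares over the gradient ideal}, Math. Program. 106 (2006).
\bibitem{parrilo} P. A. Parrilo, \emph{An explicit construction of distinguished representations of polynomials nonnegative over finite sets}, technical report, ETH Z\"urich, 2002.
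\bibitem{ps} D. Plaumann and C. Scheiderer, \emph{The ring of bounded polynomials on a semi-algebraic set}, Trans. Amer. Math. Soc. 364 (2012).
\bibitem{powers} V. Powers, \emph{Rational certificates of positivity on compact semialgebraic sets}, Pacific J. Math. 251 (2011).
\bibitem{rees} D. Rees, \emph{On a problem of Zariski}, Illinois J. Math. 2 (1958).
\bibitem{sz} M. Safey El Din and L. Zhi, \emph{Computing rational points in convex semialgebraic sets and sum of squares decompositions}, SIAM J. Optim. 20 (2010).
\bibitem{scheiderer} C. Scheiderer, \emph{Sums of squares of polynomials with rational coefficients}, J. Eur. Math. Soc. 18 (2016).
\bibitem{schm} K. Schm\"udgen, \emph{The $K$-moment problem for compact semi-algebraic sets}, Math. Ann. 289 (1991).
\bibitem{vargas} L. F. Vargas, \emph{On the hardness of deciding the finite convergence of Lasserre hierarchies}, arXiv:2401.12613.
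\end{thebibliography}

\end{document}
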